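# Sharp Doubly Exponential Metastability Bounds for an Anchored Method for Split Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizvi recently gave a strong convergence theorem for a viscosity method that combines a split equilibrium step with means of a nonexpansive semigroup over growing time intervals. We determine how far this theorem can be made quantitative in its anchored case. We take a constant contraction, the identity as strongly positive operator, a fixed resolvent parameter, weights $(n+1)^{-a}$ and averaging times $n^b$, where $0<a\le1$ and $b>0$. The iteration starts at the anchor, within distance one of the solution set. Let $N(\varepsilon)$ be the worst-case first index $n$ for which $x_n,\dots,x_{2n}$ lie within $\varepsilon$ of each other. We prove that $\varepsilon^2\log_2\log_2N(\varepsilon)$ tends to $4$ if $a>2/3$ and to $2$ if $a<2/3$. For $a>2/3$ and nonintegral $4/\varepsilon^2$, we also treat intervals $[n,g(n)]$, with $g$ nondecreasing and $g(n)\ge2n$. From a large starting index, the optimal rate of metastability is obtained by iterating $n\mapsto g(n)^2$ exactly $\lfloor4/\varepsilon^2\rfloor$ times, up to a constant factor at each step. With constant averaging times, the squaring disappears.

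**Keywords:** Split equilibrium problem; Nonexpansive semigroup; Viscosity method; Rate of metastability; Lower bound.

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem [2] has the solution set
$$\Gamma=\{x\in EP(F_1): Ax\in EP(F_2)\}.$$

Let $S=\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$. Thus each $T(t):C\to C$ is nonexpansive, $T(0)=I$, $T(t+t')=T(t)T(t')$, and all orbits are continuous. We write $\mathrm{Fix}(S)$ for its set of common fixed points and put
$$\Omega=\mathrm{Fix}(S)\cap\Gamma,\qquad M_sx=\frac1s\int_0^sT(t)x\,dt .$$

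In 1997, Shimizu and Takahashi [3] approximated points of $\mathrm{Fix}(S)$ by anchoring the means $M_{s_n}$, with $s_n\to\infty$. In 2010, Cianciaruso, Marino and Muglia [4] added an equilibrium resolvent to this procedure.

In 2026, Rizvi [5] extended it to the split problem through the scheme
$$u_n=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nP)M_{s_n}u_n. \tag{1.1}$$
Here $T_r^F$ is the resolvent of $F$, $f$ is a contraction and $P$ is strongly positive. His Theorem 3.1 asserts strong convergence to a point of $\Omega$. Its conditions on the averaging times are $s_n\to\infty$ and $|s_{n+1}-s_n|/s_{n+1}\to0$.

No rate of convergence holds for all data, as the semigroups $T(t)x=e^{-ct}x$ with small $c$ show. The usual substitute is a rate of *metastability* in the sense of Tao [6]. Given $\varepsilon$ and a function $g$, this is a bound on the first $n$ for which the iterates with indices in $[n,g(n)]$ lie within $\varepsilon$ of each other.

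In 2011, Kohlenbach [7] obtained such rates for the theorems of Browder and Wittmann. For Browder's implicit path, $O(\varepsilon^{-2})$ iterations of $g$ suffice. In 2014, Kohlenbach and Safarik [8] analysed why such rates typically iterate $g$ together with auxiliary functions.

In 2016, Körnlein [9] treated the hybrid steepest descent method, including finite families of mappings. His bounds iterate maps that contain a squaring. In 2022, Kohlenbach and Pinto [10] transferred rates from anchored schemes to viscosity schemes.

The rates in [7, 9, 10] are upper bounds. We know of no matching lower bound for an explicit anchored scheme that decides how many iterations of $g$ are needed and whether a squaring is needed.

Motivated by [5], we answer these questions for (1.1) with $f\equiv u\in C$, $P=I$, $\gamma=1$ and $r_n\equiv r$. Writing $W=T_r^{F_1}\big(I+\delta A^*(T_r^{F_2}-I)A\big)$, the scheme becomes
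$$x_1=u,\qquad u_n=Wx_n,\qquad y_n=M_{s_n}u_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{1.2}$$
We use the parameters
$$\alpha_n=(n+1)^{-a},\qquad s_n=n^b,\qquad 0<a\le1,\quad b>0. \tag{1.3}$$
They satisfy all the control conditions of [5], so our lower bounds apply to every quantitative version of that theorem.

The squaring turns out to be necessary. The number of iterations is about $4/\varepsilon^2$ for $a>2/3$ and about $2/\varepsilon^2$ for $a<2/3$. Since the squaring is absent for constant $s_n$, the growth of the averaging times costs an entire exponential.

The upper bounds refine the approximate projection argument of [7]. The example for $a>2/3$ imitates adiabatic fast passage in magnetic resonance [11], and its analysis uses the familiar first-order corrector of the adiabatic theorem [12]. Our proofs do not use the convergence theorem of [5].

## 2 Preliminaries

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $a$ and $b$. We put
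$$\mathrm{osc}[n,n']=\max_{n\le i,j\le n'}\|x_i-x_j\|,\qquad \pi_{j,n}=\prod_{i=j}^{n-1}(1-\alpha_i).$$
Note that $\sum_{i=j}^{n-1}\alpha_i\pi_{i+1,n}\le1$, that $\pi_{j,n}\le j/n$, and that $\pi_{i+1,n}\asymp\pi_{i,n}$.

**Assumption 2.1** [1]. The bifunction $F$ satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.

**Lemma 2.1** [13]. *Under Assumption 2.1, for each $r>0$ and $x\in H_1$ there is a unique $w=T_r^Fx\in C$ with $F(w,y)+r^{-1}\langle y-w,w-x\rangle\ge0$ for all $y\in C$. The map $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

**Definition 2.1.** The data of (1.2) form an *admissible problem* if $F_1,F_2$ satisfy Assumption 2.1, $r,\delta>0$, $\delta\|A\|^2<1$, and $\|u-z\|\le1$ for some $z\in\Omega$. A *counterfunction* is a nondecreasing $g:\mathbb N\to\mathbb N$ with $g(n)\ge2n$. The optimal rate of metastability is
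$$N(\varepsilon,g,n_0)=\sup\ \inf\{n\ge n_0:\ \mathrm{osc}[n,g(n)]\le\varepsilon\},$$
where the supremum is over all admissible problems. We put $G_\lambda(n)=\lceil\lambda g(n)^2\rceil$ and write $G_\lambda^k$ for its $k$-fold iterate.

The next lemma uses the variance identity for ergodic means, as in [3].

**Lemma 2.2.** *The map $W$ is nonexpansive. Let $z\in\Omega$, $x\in C$, $w=Wx$, $y=M_sw$ and $d=\|x-z\|^2-\|y-z\|^2$. Then $d\ge0$. For $0\le h\le s\le s'\le2s$,*
$$\|x-w\|\le\sqrt{2d},\qquad \|T(h)y-y\|\le6\sqrt d,\qquad \|M_{s'}w-y\|\le13\,\frac{s'-s}{s'}\sqrt d .$$

**Proof.** Since $I-T_r^{F_2}$ is firmly nonexpansive and $\delta\|A\|^2<1$, so are $\delta A^*(I-T_r^{F_2})A$ and $V=I-\delta A^*(I-T_r^{F_2})A$. Both $V$ and $T_r^{F_1}$ fix $z$. Hence $W$ is nonexpansive and
$$\tfrac12\|x-w\|^2\le\|x-Vx\|^2+\|Vx-w\|^2\le\|x-z\|^2-\|w-z\|^2 .$$
Moreover,
$$\frac1s\int_0^s\|T(t)w-y\|^2dt=\frac1s\int_0^s\|T(t)w-z\|^2dt-\|y-z\|^2\le\|w-z\|^2-\|y-z\|^2 .$$
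Thus both left-hand sides are at most $d$.

For $h\le s/2$, average the inequality
$$\|T(h)y-y\|\le\|y-T(t)w\|+\|T(t+h)w-y\|$$
over $t\in[0,s/2]$. This gives $\|T(h)y-y\|\le2\sqrt{2d}$, and subadditivity in $h$ gives the second estimate.

Finally, choose $t_0\le s$ with $\|T(t_0)w-y\|\le\sqrt d$. For $s\le t\le2s$,
$$\|T(t)w-y\|\le\sqrt d+\|T(t-t_0)y-y\|\le13\sqrt d.$$
Since $M_{s'}w-y=\frac1{s'}\int_s^{s'}(T(t)w-y)\,dt$, the third estimate follows. ∎

**Definition 2.2.** A *model problem* has $C=Q=H_1=H_2$ finite-dimensional, $A=I$, $F_2=0$, $r=1$, $\delta=1/2$, a linear semigroup $S$, and
$$F_1(x,y)=\langle Bx,y-x\rangle+\Psi(y)-\Psi(x).$$
Here $B$ is affine with skew-symmetric linear part, and $\Psi$ is convex and continuous.

**Remark 2.1.** A model problem satisfies Assumption 2.1. It has $W=(I+B+\partial\Psi)^{-1}$, and $\Gamma$ is the zero set of $B+\partial\Psi$. Replacing $u,B,\Psi$ by $cu$, $cB(\cdot/c)$, $c^2\Psi(\cdot/c)$ dilates the iterates and $\Omega$ by $c$. In an orthogonal sum of model problems the iteration acts on each summand separately, and the numbers $\mathrm{dist}(u,\Omega)^2$ add.

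**Lemma 2.3.** *In a model problem, take any vectors $v_i$ and $\gamma_i\in\partial\Psi(v_{i+1})$, and put*
$$R_i=v_{i+1}+Bv_{i+1}+\gamma_i-\alpha_iu-(1-\alpha_i)M_{s_i}v_i .$$
*If $\|R_i\|\le\vartheta\alpha_i+\vartheta_i$ for $j\le i<n$, where $\vartheta,\vartheta_i\ge0$, then*
$$\|u_n-v_n\|\le\pi_{j,n}\|u_j-v_j\|+\vartheta+\sum_{i=j}^{n-1}\vartheta_i .$$

**Proof.** We have $v_{i+1}=W(v_{i+1}+Bv_{i+1}+\gamma_i)$. Hence $\|u_{i+1}-v_{i+1}\|\le(1-\alpha_i)\|u_i-v_i\|+\|R_i\|$. Iterating proves the claim. ∎

**Definition 2.3.** An *oscillator* with centre $c>0$ and frequency $\beta>0$ is a copy of $\mathbb C$, viewed as a real plane, on which $T(t)$ is multiplication by $\exp(2\mathrm i\beta c^{-b}t)$. Put
$$\mu(\tau)=\int_0^1e^{\mathrm i\tau h}dh,\qquad \tau(t)=2\beta(t/c)^b,\qquad \nu(t)=\beta\big((t/c)^b-1\big),$$
$$D(t)=\mu(\tau(t))-1-\mathrm i\beta,\qquad \psi(t)=1/D(t).$$
On this plane, $M_{s_n}$ is multiplication by $\mu(\tau(n))$.

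In our examples, $\nu(n)$ is the net rotation in step $n$, to first order. At $n=c$, the rotations produced by the mean and by the resolvent cancel.

**Lemma 2.4.** *We have $|D-\mathrm i\nu|\le\tau^2/6$. For $t>0$ with $t\ne c$,*
$$|\psi|\lesssim1+\frac1{|\nu|},\qquad 0<-\mathrm{Re}\,\psi\lesssim1+\frac{\beta^2}{\nu^2},\qquad |\psi'|\lesssim\frac1t+\frac{\nu'}{\nu^2}.$$

**Proof.** The first assertion follows from Taylor's formula. We also have
$$-\mathrm{Re}\,D=1-\frac{\sin\tau}{\tau}\asymp\min(\tau,1)^2,\qquad |\mu'(\tau)|\le\min(1/2,\,2/\tau).$$
If $\tau\ge1$, then $|D|\gtrsim1$ and $|D'|\lesssim1/t$. If $\tau\le1$, then $|\nu|\le|D|+\tau^2/6\lesssim|D|$ and $|D'|\le\nu'$. Now use $\mathrm{Re}\,\psi=\mathrm{Re}\,D/|D|^2$, $\psi'=-D'/D^2$ and $\tau=2(\nu+\beta)$. ∎

## 3 Main Result

**Theorem 3.1.** *Consider (1.2) with the parameters (1.3). Let $\varepsilon>0$ and let $k\ge0$ be an integer. There are $\lambda,\Lambda>0$ and $n_*$, depending only on $a,b,\varepsilon,k$, such that the following hold for every counterfunction $g$ and every $n_0\ge n_*$.*

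1. *If $4/\varepsilon^2<k+1$, then $N(\varepsilon,g,n_0)\le G^k_\Lambda(n_0)$.*
2. *If $a<2/3$ and $2/\varepsilon^2<k+1$, then $N(\varepsilon,g,n_0)\le G^k_\Lambda(n_0)$.*
3. *If $a>2/3$ and $1\le k<4/\varepsilon^2$, then $N(\varepsilon,g,n_0)\ge G^k_\lambda(n_0)$.*
4. *If $a<1$, $k\ge1$ and $k+1+\frac12\ln k<2/\varepsilon^2$, then $N(\varepsilon,g,n_0)\ge G^k_\lambda(n_0)$.*

*The lower bounds are witnessed by model problems in which $S$ consists of rotations. In part 3, $B$ is linear and $\Psi=0$.*

**Proof.** We use an accuracy parameter $0<\theta\le1/64$, to be fixed in terms of $\varepsilon$ and $k$.

**Step 1. Proof of part 1.** Take $z\in\Omega$ with $\|u-z\|\le1$, and put
$$X=\{x\in C:\|x-z\|\le1\},\qquad U_n=M_{s_n}W,\qquad d_n=\|x_n-z\|^2-\|y_n-z\|^2.$$
Each $U_n$ is nonexpansive and preserves $X$, and all the iterates lie in $X$. By convexity,
$$\|x_{i+1}-z\|^2\le\alpha_i+(1-\alpha_i)(\|x_i-z\|^2-d_i).$$
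Iterating this and using $d_n\le\|x_n-z\|^2$, we get
$$\sum_{i=1}^n\pi_{i,n}d_i\le1. \tag{3.1}$$

Let $\omega_i=\max_{l\le i}\|U_ly_i-y_i\|$. Since $\|y_i-x_{i+1}\|\le2\alpha_i$ and $s_l\le s_i$, Lemma 2.2 gives
$$\omega_i\le\|Wy_i-y_i\|+\max_{l\le i}\|M_{s_l}y_i-y_i\|\le4\alpha_i+\sqrt{2d_{i+1}}+6\sqrt{d_i}. \tag{3.2}$$
Hence, by (3.1),
$$\sum_{i<n}\pi_{i+1,n}\,\omega_i^2\lesssim1. \tag{3.3}$$

Set $K_0=X$ and, for $m\ge1$,
$$K_m=\{p\in X:\ \|U_lx-p\|^2\le\|x-p\|^2+\theta\alpha_m\ \text{ for all }x\in X,\ l\le m\}.$$
The defining inequalities are affine in $p$. So the sets $K_m$ are closed, convex and decreasing, and they contain $z$. Since $X$ has diameter at most $2$,
$$i\ge m\ \text{ and }\ 4\omega_i\le\theta\alpha_m\quad\Longrightarrow\quad y_i\in K_m. \tag{3.4}$$

Let $p_m$ be the projection of $u$ onto $K_m$, and let $E_m=\|u-p_m\|^2$. Then $0=E_0\le E_1\le\dots\le1$. For $i\le m'$, the identity for the squared norm of a convex combination yields
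$$\|x_{i+1}-p_{m'}\|^2\le(1-\alpha_i)\|x_i-p_{m'}\|^2+\alpha_i\big(E_{m'}+\theta-(1-\alpha_i)\|u-y_i\|^2\big). \tag{3.5}$$

With $\Lambda=5\theta^{-1-3/a}$, we claim that
$$\|x_n-p_{m'}\|^2\le E_{m'}-E_m+O(\theta)\qquad\text{whenever }\Lambda m^2\le n\le m'. \tag{3.6}$$
For $m=0$ this follows from (3.5) and $x_1=u$. For $m\ge1$, let $j=\lceil\theta^{-3/a}(m+1)^2\rceil$. For $i\ge j$ we have $\alpha_i\le\theta^3\alpha_m^2$, and
$$\alpha_i(1-\alpha_i)\|u-y_i\|^2\ge\alpha_i(E_m-\theta)-16\theta\omega_i^2 .$$
Indeed, if $y_i\in K_m$, then $\|u-y_i\|^2\ge E_m$. Otherwise the right-hand side is negative by (3.4). Insert this into (3.5) and iterate from $j$ to $n$. Then (3.3) and $\pi_{j,n}\le j/n\le\theta$ give (3.6).

Now put $n_i=G_\Lambda^i(n_0)$, $m_0=0$ and $m_{i+1}=g(n_i)$ for $0\le i\le k$. For some $i\le k$ we have $E_{m_{i+1}}-E_{m_i}\le1/(k+1)$. Since $n_i\ge\Lambda m_i^2$, (3.6) gives
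$$\mathrm{osc}[n_i,g(n_i)]^2\le\frac4{k+1}+O(\theta).$$
A small $\theta$ proves part 1.

**Step 2. Proof of part 2.** Let $\Delta_i=\|x_{i+1}-x_i\|$. From (1.2),
$$\Delta_{i+1}\le(1-\alpha_{i+1})\Delta_i+\|M_{s_{i+1}}u_i-y_i\|+2|\alpha_{i+1}-\alpha_i|. \tag{3.7}$$
Once $s_{i+1}\le2s_i$, Lemma 2.2 bounds the last two terms by a constant times
$$\frac{\sqrt{d_i}+\alpha_i}{i}\lesssim i^{a/2-1}(d_i+\alpha_i).$$
Iterate (3.7) from $\lceil n/2\rceil$ to $n$. The initial term decays exponentially in $n^{1-a}$, so (3.1) gives $\Delta_n\lesssim n^{a/2-1}$.

Since $a<2/3$, there is $n_*\le\theta^{-O(1)}$ such that $\Delta_n\le\theta\alpha_n$ and $\alpha_n\le\theta$ for $n\ge n_*$. For such $n$ we get $\|x_n-y_n\|\le3\alpha_n$, then $d_n\le6\alpha_n$, and then $\omega_n\lesssim\sqrt{\alpha_n}$ by (3.2). By (3.4), a suitable $\Lambda\le\theta^{-O(1)}$ ensures that $y_n\in K_m$ whenever $n\ge\max(n_*,\Lambda m^2)$. The projection inequality then gives
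$$\|u-y_n\|^2\ge E_m+\|y_n-p_m\|^2\ge E_m+\|x_n-p_m\|^2-O(\theta).$$

Suppose also that $n\le m'$. Since $\|x_{n+1}-p_{m'}\|^2\ge\|x_n-p_{m'}\|^2-4\theta\alpha_n$, inequality (3.5) gives
$$\|x_n-p_{m'}\|^2+\|u-y_n\|^2\le E_{m'}+O(\theta).$$
Therefore
$$2\Big\|x_n-\frac{p_m+p_{m'}}2\Big\|^2\le\|x_n-p_m\|^2+\|x_n-p_{m'}\|^2\le E_{m'}-E_m+O(\theta).$$
The last paragraph of Step 1 now yields $\mathrm{osc}[n_i,g(n_i)]^2\le2/(k+1)+O(\theta)$ for some $i\le k$. This proves part 2.

**Step 3. Reduction of parts 3 and 4.** Put $\lambda_0=\theta^{7/a}$. Steps 4 and 5 provide $m_*$, with $\lambda_0^{-1}\le m_*\le\theta^{-O(1)}$, for which the following holds. Given any $k\ge1$ and integers $m_*\le m_1\le\dots\le m_k$, there are admissible model problems such that, for all $n\in\bigcup_i[m_i,\lambda_0m_i^2]$,
$$\mathrm{osc}[n,2n]\ge\frac{2-O(\theta)}{\sqrt k}\qquad\text{if }a>2/3, \tag{3.8}$$
and, respectively,
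$$\mathrm{osc}[n,2n]\ge\frac2{\sqrt{2k+2+\ln k}}-O(\theta)\qquad\text{if }a<1. \tag{3.9}$$

Assume this, and choose $\theta$ so that the relevant right-hand side exceeds $\varepsilon$. Let $\lambda=\lambda_0/9$ and $n_0\ge\max(m_*,1/\lambda)$. Put
$$n_i=G_\lambda^i(n_0),\qquad m_i=\lfloor g(n_{i-1})/2\rfloor.$$
Both sequences are nondecreasing, and $m_i\ge\max(n_{i-1},\,g(n_{i-1})/3)$. If $n_{i-1}\le n<n_i$, then $n'=\max(n,m_i)$ lies in $[m_i,\lambda_0m_i^2]$, and $[n',2n']\subseteq[n,g(n)]$. Hence $\mathrm{osc}[n,g(n)]>\varepsilon$ for all $n_0\le n<n_k$, as required.

Both constructions use a *grid* $t_1<t_2<\cdots$ of integers with $t_{j+1}=\lceil3t_j/2\rceil$. For every $n\ge t_1$, the first grid point $t_j\ge n$ satisfies
$$[t_j,\tfrac98t_j]\subseteq[n,2n]. \tag{3.10}$$

**Step 4. Proof of (3.8).** It suffices to treat $k=1$, with $m_1=m$. The general case is an orthogonal sum of $k$ such problems, each dilated by $k^{-1/2}$. We construct a problem whose iterates pass from near $u$ to near $-u$ and back just after each grid point.

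*The problem.* Start the grid at $t_1=m$, and let $t_1,\dots,t_J$ be its points up to $2\lambda_0m^2$. Then $J\lesssim\ln m$. We consider only times $n\le3\lambda_0m^2$. Put
$$\theta_j=\theta/j^3,\qquad \ell_j=\lceil\theta_jt_j^a\rceil.$$
For large $m_*$ we have $\theta_jt_j^a\ge1$ for all $j$. Thus $\ell_j\asymp\theta_jt_j^a$ and $4\ell_j\le t_j/8$.

For each $l=(j,\sigma)$, with $j\le J$ and $\sigma=\pm1$, take an oscillator with centre $c_l$, frequency $\beta_l$ and coupling constant $\eta_l$ given by
$$c_l=t_j+(2-\sigma)\ell_j,\qquad \beta_l=\frac{t_j}{\theta_j^3\ell_j^2},\qquad \eta_l=\frac1{\theta_j^2\ell_j}.$$
Call $l$ *active* on $I_l=[c_l-\ell_j,c_l+\ell_j)$. These intervals are disjoint, and the two with the same $j$ are adjacent.

On $H_1=\mathbb R\oplus\mathbb C^{2J}$, let $S$ fix the first coordinate. Put $u=(1,0)$, $\Psi=0$ and
$$B(\xi,\zeta)=\Big(-\sum_l\eta_l\,\mathrm{Re}\,\zeta_l,\ \ (\mathrm i\beta_l\zeta_l+\eta_l\xi)_l\Big).$$
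Then $B$ is skew-symmetric and $0\in\Omega$, so the problem is admissible.

We have $\eta_l\asymp\theta_j^{-3}t_j^{-a}$ and $\beta_l\asymp\theta_j^{-5}t_j^{1-2a}$. The grid grows geometrically and $2-3a<0$. Hence a suitable $m_*\le\theta^{-O(1)}$ gives
$$\ln m\sum_l(\eta_l+\beta_l)\le\theta,\qquad \sum_l\beta_l^2t_j^a\le\theta,\qquad \sum_l\eta_l^2\lesssim\theta^{-6}m^{-2a}\lesssim\theta\alpha_n. \tag{3.11}$$
The second estimate is where $a>2/3$ is needed. The third is what limits the time to order $m^2$. The first implies $J\|B\|\lesssim\theta$.

*Inactive oscillators.* On $I_l$ we have $\nu_l'\asymp\theta_j\eta_l^2$. Also $\nu_l$ is increasing, $\beta_l\ge\eta_l/\theta_j$, and $\nu_l(t)\asymp\beta_l(t/t_j)^b$ for $t\ge2c_l$. Thus, outside the interior of $I_l$,
$$|\nu_l(t)|\gtrsim\frac{\eta_l}{\theta_j}\max\{1,(t/t_j)^b\}. \tag{3.12}$$
On the part of our time range outside $I_l$, Lemma 2.4 therefore gives
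$$\eta_l|\psi_l(t)|\lesssim\eta_l+\theta_j\min\{1,(t_j/t)^b\},\qquad \int\eta_l|\psi_l'|\,dt\lesssim\eta_l\ln m+\theta_j. \tag{3.13}$$

Next, $\beta_l/|\nu_l(n)|\lesssim1$ for $n\ge2c_l$. For $n<2c_l$ outside $I_l$, we have $\eta_l/|\nu_l(n)|\lesssim1$ and $t_j^a\alpha_n\gtrsim1$. So Lemma 2.4 and (3.11) give
$$\sum_{l:\,n\notin I_l}\eta_l^2|\mathrm{Re}\,\psi_l(n)|\lesssim\sum_l\big(\eta_l^2+\beta_l^2t_j^a\alpha_n\big)\lesssim\theta\alpha_n. \tag{3.14}$$

*The active oscillator.* On the closure of $I_l$, write $-\nu_l+\mathrm i\eta_l=\varrho_le^{\mathrm i\phi_l}$ with $0<\phi_l<\pi$. Let $e_l$ be the vector with $1$ in coordinate $l$ and $0$ elsewhere, and put
$$Y_l=(\cos\phi_l)\,u+\mathrm i(\sin\phi_l)\,e_l,\qquad \chi_l=-\phi_l'/\varrho_l .$$
By (3.12), $Y_l$ is within $O(\theta_j)$ of $u$ at the left endpoint of $I_l$, and of $-u$ at the right endpoint.

We have $\phi_l'=\eta_l\nu_l'/\varrho_l^2$. The function $\nu_l'$ is monotone, while $\varrho_l\ge\eta_l$ is monotone on each half of $I_l$. Hence the supremum norm and the total variation are $O(\theta_j\eta_l)$ for $\phi_l'$, and $O(\theta_j)$ for $\chi_l$. In particular,
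$$\sum_{n\in I_l}\|Y_l(n+1)-Y_l(n)-Y_l'(n)\|\le\int_{I_l}\big(|\phi_l''|+\phi_l'^{\,2}\big)\,dt\lesssim\theta_j. \tag{3.15}$$

*The comparison sequence.* Let $\bar v_n=\sigma Y_l(n)$ if $l=(j,\sigma)$ is active at time $n$, and let $\bar v_n=u$ if no oscillator is active. Let $\xi_n$ be the first coordinate of $\bar v_n$. Put $v_n=\bar v_n+q_n$, where $q_n$ has first coordinate $0$ and
$$(q_n)_l=\begin{cases}\sigma\chi_l(n),&n\in I_l,\\ \xi_n\eta_l\psi_l(n),&n\notin I_l.\end{cases}$$
The sequence $\xi_n$ varies only on the $J$ intervals $[t_i-1,t_i+4\ell_i]$, and by $O(1)$ on each. By (3.13) and the bounds for $\chi_l$, the supremum norm and the variation of $(q_n)_l$ are therefore $O(j\theta_j+\eta_l\ln m)$. Summing over $l$ gives
$$\sup_n\|q_n\|+\sum_n\|q_{n+1}-q_n\|\lesssim\theta. \tag{3.16}$$

The operator $Z_n=M_{s_n}-I-B$ acts by
$$Z_n(\xi,\zeta)=\Big(\sum_l\eta_l\,\mathrm{Re}\,\zeta_l,\ \ (D_l(n)\zeta_l-\eta_l\xi)_l\Big).$$
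The inactive coordinates of $Z_nv_n$ vanish. By (3.14), the inactive oscillators contribute $O(\theta\alpha_n)$ to its first coordinate. For the active oscillator, Lemma 2.4 and (3.11) give $|D_l-\mathrm i\nu_l|\lesssim\beta_l^2\lesssim\theta\alpha_n$. Moreover,
$$\eta_l\chi_l=-\phi_l'\sin\phi_l,\qquad \mathrm i\nu_l(\mathrm i\sin\phi_l+\chi_l)-\eta_l\cos\phi_l=\mathrm i\phi_l'\cos\phi_l .$$
Thus $Z_nv_n=\sigma Y_l'(n)+O(\theta\alpha_n)$ if $l$ is active, and $Z_nv_n=O(\theta\alpha_n)$ if none is.

The residual of Lemma 2.3 is
$$R_n=(\bar v_{n+1}-\bar v_n-Z_nv_n)+B(\bar v_{n+1}-\bar v_n)+(I+B)(q_{n+1}-q_n)-\alpha_n(u-M_{s_n}v_n).$$
Each term is bounded by $O(\theta\alpha_n)$ plus a sequence with sum $O(\theta)$:

- For the first term, use the formula for $Z_nv_n$, (3.15) and the endpoint values of $Y_l$.
- The second has sum $O(J\|B\|)=O(\theta)$.
- The third is controlled by (3.16).
- The fourth is at most $\alpha_n\|q_n\|$ when no oscillator is active. Its sum over the other times is $O(\sum_j\ell_jt_j^{-a})=O(\theta)$.

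Also $\|u_1-v_1\|\lesssim\theta$ and $\|x_n-u_n\|=\|Bu_n\|\lesssim\theta$. Lemma 2.3 now gives $\|x_n-\bar v_n\|\lesssim\theta$ throughout the time range. In particular,
$$\|x_{t_j}-u\|+\|x_{t_j+2\ell_j}+u\|\lesssim\theta\qquad(1\le j\le J).$$
Together with (3.10), this proves (3.8).

**Step 5. Proof of (3.9).** Here each oscillator enforces a half-space constraint at times near its centre.

*The target points.* Let $\mathbf e_0,\dots,\mathbf e_k$ be an orthonormal basis of $\mathbb R^{k+1}$, and put
$$h=(2k+2+\ln k)^{-1/2},\qquad \rho_1=h,\qquad \rho_{i+1}=\rho_i+h^2/\rho_i .$$
Then $\rho_{i+1}^2=\rho_i^2+2h^2+h^4/\rho_i^2$. Hence $\rho_i^2\ge ih^2$, and $\rho_{k+1}^2\le h^2\big(1+2k+\sum_{i\le k}1/i\big)\le1$.

Start the grid at $t_1=m_1$ and keep its points in $\bigcup_i[m_i,2\lambda_0m_i^2]$. Give each kept point $t_j$ the *label* $i=\max\{i':m_{i'}\le t_j\}$, so that $m_i\le t_j\le2\lambda_0m_i^2$. Attach to it two oscillators with the same label. Their centres are $t_j$ and $\lfloor9t_j/8\rfloor$, and their respective *targets* are $\rho_i\mathbf e_0+h\mathbf e_i$ and $\rho_i\mathbf e_0-h\mathbf e_i$.

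Write $c_l$ and $w_l$ for the centre and the target of oscillator $l$, and let $\Phi_l(\xi)=\langle w_l,w_l-\xi\rangle$. If $l$ has label $i$, then $\|w_l\|^2=\rho_i\rho_{i+1}\le1$. Consequently,
$$\Phi_l(\rho_{k+1}\mathbf e_0)\le0,\qquad\text{and}\qquad \Phi_l(w_{l'})\le0\ \text{ if $l'$ has a larger label than $l$}. \tag{3.17}$$

*The problem.* Put $\kappa=\frac12\min(a,1-a)$, $\beta_l=c_l^{\kappa-a}$ and $\eta_l=\alpha_{c_l}/\theta$. Choose $m_*\le\theta^{-O(1)}$ so that consecutive centres have ratio at least $10/9$ and
$$\sum_l\eta_l\le\sum_l\eta_l/\beta_l\le\theta,\qquad m_*^{a+\kappa-1}\le\theta,\qquad e^{-m_*^\kappa/4}\le\theta. \tag{3.18}$$
This choice is independent of $k$, because the centres grow geometrically.

Let $H_1$ be the orthogonal sum of $\mathbb R^{k+1}$, which $S$ fixes, and the oscillators. Put $u=0$ and
$$B(\xi,\zeta)=\Big(-\sum_l\eta_l(\mathrm{Re}\,\zeta_l)w_l,\ \ (\mathrm i\beta_l\zeta_l-\eta_l\Phi_l(\xi))_l\Big),\qquad \Psi(\xi,\zeta)=\sum_l\max(-\mathrm{Re}\,\zeta_l,0).$$
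The linear part of $B$ is skew-symmetric and has norm at most $2$. Coordinate $l$ of $\partial\Psi$ is $[-1,0]$ if $\zeta_l=0$, and is $\{0\}$ if $\mathrm{Re}\,\zeta_l>0$. By (3.17), $z=(\rho_{k+1}\mathbf e_0,0)$ belongs to $\Omega$. So the problem is admissible.

*The comparison sequence.* Fix an oscillator $o$, with centre $c$, target $w$ and label $i$. For $c-c^{a+\kappa}\le n\le c$, define $v_n=(w,\zeta(n))$ by
$$\zeta_o(n)=\theta,\qquad \zeta_l(n)=-\eta_l\max(\Phi_l(w),0)\,\psi_l(n)\quad(l\ne o).$$
Since $\mathrm{Re}\,\psi_l<0$ and $\Phi_o(w)=0$, the vector $\gamma=\big(0,(\eta_l\min(\Phi_l(w),0))_l\big)$ lies in $\partial\Psi(v_n)$ for all these $n$.

For $l\ne o$ and $t$ in this time range, $t/c_l$ stays away from $1$. So $|\nu_l|\gtrsim\beta_l+\tau_l$, and Lemma 2.4 gives
$$|\psi_l|\lesssim1/\beta_l,\qquad |\psi_l'|\lesssim1/(t\beta_l),\qquad |\mathrm{Re}\,\psi_l|\lesssim1.$$
By (3.18), $\|\zeta(n)\|\lesssim\theta$ and $\|v_{n+1}-v_n\|\lesssim\theta/n\lesssim\theta\alpha_n$. By (3.17), $\zeta_l=0$ for all labels below $i$. Since $n\le3\lambda_0m_i^2$,
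$$\sum_{l\ne o}\eta_l|\mathrm{Re}\,\zeta_l(n)|\lesssim\sum_{c_l\ge m_i}\eta_l^2\lesssim\theta^{-2}m_i^{-2a}\lesssim\theta\alpha_n .$$

Replacing $v_{n+1}$ by $v_n$ in $R_n$ causes an error $O(\theta\alpha_n)$. After this replacement, the components of $R_n$ are:

- $(\alpha_n-\alpha_c)w-\sum_{l\ne o}\eta_l(\mathrm{Re}\,\zeta_l)w_l$ in $\mathbb R^{k+1}$;
- $\alpha_n\mu(\tau_l)\zeta_l$ in coordinate $l\ne o$;
- $\theta\big(\alpha_n\mu(\tau_o)-D_o(n)\big)$ in coordinate $o$.

Here $|\alpha_n-\alpha_c|\lesssim\theta\alpha_n$ by (3.18), and Lemma 2.4 gives
$$|D_o(n)|\lesssim c^{2\kappa-1}+c^{2\kappa-2a}\lesssim\alpha_n.$$
Hence $\|R_n\|\lesssim\theta\alpha_n$. The product of the factors $1-\alpha_n$ over the range is at most $\theta$, and the initial error is $O(1)$. Lemma 2.3 gives $\|u_c-v_c\|\lesssim\theta$.

Finally, $x_c-u_c\in Bu_c+\partial\Psi(u_c)$, and $\Psi$ does not depend on $\xi$. So the $\mathbb R^{k+1}$-component of $x_c-u_c$ has norm at most $\sum_l\eta_l\le\theta$. The $\mathbb R^{k+1}$-component of $x_c$ is therefore within $O(\theta)$ of $w$. The two targets attached to a grid point are $2h$ apart, so (3.10) gives (3.9). This completes the proof. ∎

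The following statements are consequences of Theorem 3.1 and its proof.

**Corollary 3.1.** *Let $2/3<a\le1$, let $4/\varepsilon^2$ be nonintegral, and put $k=\lfloor4/\varepsilon^2\rfloor$. There are $\lambda,\Lambda>0$ and $n_*$, depending only on $a,b,\varepsilon$, such that*
$$G_\lambda^k(n_0)\le N(\varepsilon,g,n_0)\le G_\Lambda^k(n_0)$$
*for every counterfunction $g$ and every $n_0\ge n_*$.*

**Proof.** Combine parts 1 and 3. For $k=0$ the lower bound is trivial. ∎

**Corollary 3.2.** *Let $N(\varepsilon)=N(\varepsilon,g,1)$ with $g(n)=2n$. Then*
$$\lim_{\varepsilon\to0}\varepsilon^2\log_2\log_2N(\varepsilon)=\begin{cases}4,&2/3<a\le1,\\ 2,&0<a<2/3.\end{cases}$$
*For $a=2/3$, the lower and upper limits lie in $[2,4]$.*

**Proof.** For the upper bound, let $\Theta=2$ if $a<2/3$ and $\Theta=4$ otherwise. Take $k=\lceil\Theta/\varepsilon^2\rceil$. In Steps 1 and 2, a small multiple of $\varepsilon^4$ is then a sufficient value of $\theta$. So $\Lambda,n_*\le\varepsilon^{-O(1)}$. Since $G_\Lambda(n)\le5\Lambda n^2$, we get $N(\varepsilon)\le(5\Lambda n_*)^{2^k}$.

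For the lower bound, let $\Theta=4$ if $a>2/3$ and $\Theta=2$ otherwise. Take $k=\lfloor(1-2\varepsilon)\Theta/\varepsilon^2\rfloor$, and let $\theta$ be a small multiple of $\varepsilon^2$. For small $\varepsilon$, the right-hand side of (3.8) or (3.9) exceeds $\varepsilon/\sqrt{1-\varepsilon}$. Dilate the problem of Step 3 by $\sqrt{1-\varepsilon}$. It then has $\mathrm{osc}[n,2n]>\varepsilon$ for $n_0\le n<n_k$, where $n_0\le\varepsilon^{-O(1)}$. Also $n_k\ge2^{2^k}$, because $4\lambda n_{i+1}\ge(4\lambda n_i)^2$ and $\lambda n_0\ge1$.

It remains to cover the indices $n<n_0$. With $k=1$ and a small fixed $\theta$, Step 4 or Step 5 gives a problem with $\mathrm{osc}[n,2n]\ge1/2$ on $[m,\lambda_0m^2]$, for any $m$ above a constant. Some $O(\ln\ln(1/\varepsilon))$ such intervals cover $[n',n_0]$, where $n'$ depends only on $a,b$. Dilate each of these problems by $3\varepsilon$.

For $n\le n'$, use $H_1=\mathbb R$, $F_1=0$, $T(t)x=e^{-t}x$ and $u=1$. By induction its iterates strictly decrease. So a dilation of order $\varepsilon$ makes $\mathrm{osc}[n,2n]>\varepsilon$ for all $n\le n'$.

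The auxiliary problems contribute $O(\varepsilon^2\ln\ln(1/\varepsilon))\le\varepsilon$ to $\mathrm{dist}(u,\Omega)^2$. The orthogonal sum of all the problems is therefore admissible, and $N(\varepsilon)\ge2^{2^k}$. ∎

**Corollary 3.3.** *Replace $s_n=n^b$ by a constant $s>0$. Then part 1 of Theorem 3.1 holds with $n\mapsto\lceil\Lambda g(n)\rceil$ in place of $G_\Lambda$. In particular, $\ln N(\varepsilon)=O(\varepsilon^{-2}\ln(1/\varepsilon))$.*

**Proof.** Now $U_n=U$ is fixed, so $\omega_i=\|Uy_i-Ux_i\|\le\|Ux_i-x_i\|$. We claim that this is $O(\alpha_i)$. For $a<1$, (3.7) gives $\Delta_i\lesssim1/i$, which suffices. For $a=1$, use Lieder's bound [14]: Halpern's iteration with these weights satisfies $\|Ux_i-x_i\|\le2\|u-z\|/i$ for every fixed point $z$ of a nonexpansive $U$.

By (3.4), $y_i\in K_m$ for all $i\ge j$, with a suitable $j\asymp\theta^{-1/a}m$. Hence (3.6) holds for $\Lambda m\le n\le m'$, with $\Lambda\le\theta^{-O(1)}$. The rest of Step 1 is unchanged. For the last assertion, take $k=\lceil4/\varepsilon^2\rceil$ and $\theta\asymp\varepsilon^4$. ∎

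## 4 Numerical Example

**Example 4.1.** Let $g(n)=2n$. For fixed $k$ and $\lambda$, the number $G^k_\lambda(n_0)$ has order $n_0^{2^k}$ as $n_0\to\infty$. The table gives the resulting order of $N(\varepsilon,g,n_0)$. Its entries are evaluations of Theorem 3.1 and Corollary 3.3, not simulations.

| Parameters | $\varepsilon=3/2$ | $\varepsilon=3/10$ |
|---|---|---|
| $\alpha_n=1/(n+1)$, $s_n=n$ | $n_0^2$ | $n_0^{2^{44}}$ |
| $\alpha_n=1/\sqrt{n+1}$, $s_n=n$ | $n_0$ | between $n_0^{2^{19}}$ and $n_0^{2^{22}}$ |
| either weight, $s_n=1$ | $n_0$ | $n_0$ |

For the last column we used $44<400/9<45$ and $20+\frac12\ln19<200/9<23$.

## Conclusion

With the parameters (1.3), no uniform quantitative form of the convergence theorem in [5] can avoid a doubly exponential rate of metastability. For the anchored scheme (1.2) and $a>2/3$, both the squaring and the number of iterations in our upper bound are optimal whenever $4/\varepsilon^2$ is nonintegral. For $a<2/3$, the number of iterations is asymptotically halved. The extra exponential comes from the growth of the averaging times.

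The upper bounds are proved only for constant $f$, $P=I$ and constant $r_n$, and the dimensions of the examples grow with the time range. The sharp constant at $a=2/3$ remains undetermined.
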